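# Row and column estimation under order restrictions with arbitrary weights, with an application to unbalanced designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teoh, Nyska, Wormser and Peddada (2008) estimate an order-restricted matrix by adjusting its columns and rows in turn. They prove that one cycle suffices when both weight matrices have rank one. We prove that, for all positive weights, their algorithm converges geometrically to a matrix satisfying the restrictions. The contraction factor is an explicit function of certain cross-ratios of the weights and does not depend on the size of the matrix. The same cross-ratios give a necessary and sufficient condition for convergence in one cycle. For least squares steps, which include the case of simple orders, the bound is attained at every iteration by suitable weights and data. The convergence theorem and the one-cycle criterion are extended to arrays with any number of factors. The results are illustrated with unbalanced dose-response designs.

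## 1. Introduction

When an experiment crosses two factors, its parameters form an $I\times J$ matrix $\theta$, and prior knowledge often imposes inequalities within each row and each column. Familiar examples for a vector $\eta$ are the *simple order* $\eta_1\le\cdots\le\eta_p$, the *umbrella order* $\eta_1\le\cdots\le\eta_k\ge\cdots\ge\eta_p$, and the *simple tree order* $\eta_1\le\eta_i$ for $i\ge2$. Let $\Theta$ be the set of matrices satisfying the restrictions.

Teoh et al. [10] start from an unrestricted estimate. They apply the procedure of Hwang and Peddada [7] to every column, using a weight matrix $W_C$, then to every row, using a weight matrix $W_R$, and repeat. Their Theorem 2.1 assumes that all rows share one restriction, that all columns share one restriction, and that $W_R$ and $W_C$ have rank one. It concludes that a single cycle ends in $\Theta$.

The weights usually reflect cell sizes, so the loss of one animal from a balanced study destroys the rank-one property. The estimator of [10] is then defined through limits that are not shown there to exist or to belong to $\Theta$. Remark 2.5 of [10] gives particular data for which one cycle suffices with other weights, but does not identify the weights for which it suffices for all data.

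Several earlier results are related. The algorithm of Dykstra and Robertson [5] converges to the restricted least squares estimator, but it carries correction terms between steps, and these are absent from the iteration in [10]. If $W_R=W_C$ and both steps are least squares projections, that iteration alternates projections onto two polyhedra. It then converges linearly, with a constant depending on their geometry (cf. Bauschke and Borwein [1]). This theory does not cover $W_R\ne W_C$, nor the Hwang–Peddada steps for umbrella and tree orders, which are not orthogonal projections. Chernozhukov et al. [3] consider coordinate-by-coordinate rearrangement and isotonization under uniform weights.

We remove the rank condition altogether. Each cycle multiplies the largest violation of the restrictions by at most an explicit factor less than one. We also determine exactly when one cycle suffices. For simple orders, a column step followed by a row step ends in $\Theta$ for all data if and only if every $2\times2$ minor of $W_R$ is nonpositive. In the terminology of Karlin [8], $W_R$ must be reverse regular of order two.

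Our constant for least squares steps has the form of Birkhoff's contraction coefficient [2]. That coefficient was used for alternating row and column scaling by Franklin and Lorenz [6], and it also gives a sharp bound on the total variation distance between two weightings (Cohen and Fausti [4]). Here the blocks being averaged change with the weights. Moreover, the bound must involve the largest violation of the data, which can be much smaller than their range.

Section 2 establishes the required inequality and the main theorem, and Section 3 treats multiway arrays. Section 4 applies the results to some designs, and Section 5 contains closing remarks.

## 2. Order-restricted estimation with arbitrary weights

### 2.1. Notation and background

An order restriction is a partial order $\preceq$ on a finite index set $P$. We write $s\prec t$ if $s\preceq t$ and $s\ne t$. Comparable indices are called *linked*, and an index linked to all others is *nodal*. A vector $y$ is *isotonic* if $y_s\le y_t$ whenever $s\preceq t$. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and all weights are positive.

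The *violation* of $y$ and its two envelopes (cf. Ubhaya [11]) are

$$V(y)=\max_{s\preceq t}(y_s-y_t),\qquad y^-_t=\min_{s\succeq t}y_s,\qquad y^+_t=\max_{s\preceq t}y_s .$$

Thus $V(y)\ge0$, with equality exactly when $y$ is isotonic. Both envelopes are isotonic, and

$$y^-\le y\le y^+\le y^-+V(y).\tag{2.1}$$

We consider two kinds of operators.

*Least squares operators.* Let $L_wy$ be the isotonic vector $z$ minimizing $\sum_j w_j(y_j-z_j)^2$. Write $\mathrm{Av}_w(y;A)$ for the $w$-weighted mean of $y$ over $A$. The min-max formula (Robertson et al. [9], Section 1.4) states that

$$(L_wy)_t=\min_{A\ni t}\ \max_{U\ni t}\ \mathrm{Av}_w(y;A\cap U),\tag{2.2}$$

where $A$ ranges over lower sets and $U$ over upper sets. For a simple order this is the operator used in [10].

*Hwang–Peddada operators.* The procedure of [7] is described verbally in [10], and we formalize it as follows. Fix a sequence in which the indices are estimated. It is customary to begin with the nodal indices, but any sequence is allowed here. For each $t$, fix a list $\Lambda_t$ of $t$ and all indices linked to it, in which $j$ precedes $k$ whenever $j\prec k$. The entries before $t$ are therefore exactly those $s$ with $s\prec t$.

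Let $\Gamma_t=(\gamma_1,\dots,\gamma_p)$, with $\gamma_l=t$, be the longest run of consecutive entries of $\Lambda_t$ that contains $t$ and no index estimated before $t$. The simple order regression along this run has at $t$ the value

$$S_t(y;w)=\min_{n\ge l}\ \max_{m\le l}\ \mathrm{Av}_w(y;\{\gamma_m,\dots,\gamma_n\}).$$

Taking $m=l$ for a lower bound and $n=l$ for an upper bound gives

$$y_t^-\le S_t(y;w)\le y_t^+.\tag{2.3}$$

Let $\ell_t$ be the largest estimate already made at an index $s\prec t$, or $-\infty$ if there is none. Let $u_t$ be the smallest estimate already made at an index $s\succ t$, or $+\infty$ if there is none. The estimate at $t$ is

$$\min\{u_t,\max\{\ell_t,S_t(y;w)\}\}.\tag{2.4}$$

**Remark 2.1.** In [10] the min-max formula is applied to the whole list, with earlier estimates inserted at a weight tending to infinity. In the limit, the average over a block containing earlier estimates is the mean of those estimates. The result is therefore $\min\{u',\max\{\ell',S_t\}\}$ for some $\ell'\le\ell_t$ and $u'\ge u_t$. If this number lies in $[\ell_t,u_t]$, it equals (2.4). Hence the two descriptions agree whenever the limiting procedure returns an isotonic vector. It does so for simple, umbrella and tree orders, and the proof in [10] assumes that it does so in general.

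From now on $H_w$ denotes an operator of either kind. It has the following properties.

- **(A1)** $H_wy$ is isotonic, and $H_wy=y$ if $y$ is isotonic.
- **(A2)** If $y\le y'$, then $H_wy\le H_wy'$.
- **(A3)** $H_w(y+c)=H_wy+c$ for every constant $c$.

For $L_w$ these follow from the definition and (2.2). For (2.4) they follow by induction along the sequence of estimation. Indeed, if the earlier estimates respect the order, then $\ell_t\le u_t$ by transitivity, and the new estimate lies between them. If $y$ is isotonic, then $S_t=y_t$ by (2.3). Finally, minima, maxima and averages are monotone and commute with the addition of constants.

Define the set $E$ of *compared pairs* as follows. For a least squares operator, $E=\{(j,k):j\prec k\}$. For a Hwang–Peddada operator, $(j,k)\in E$ if $j$ precedes $k$ in some $\Gamma_t$. For umbrella and tree orders with the nodal index estimated first, this just says that $j$ precedes $k$ in the list of the nodal index. Put

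$$\kappa(w,v)=\max\Big\{1,\ \max_{(j,k)\in E}\frac{w_jv_k}{w_kv_j}\Big\},$$

and for $K\ge1$ put

$$\tau(K)=\begin{cases}\dfrac{\sqrt K-1}{\sqrt K+1}&\text{for a least squares operator},\\[2ex] 1-\dfrac1K&\text{for a Hwang–Peddada operator}.\end{cases}\tag{2.5}$$

In both cases $\tau$ is increasing, $\tau(1)=0$ and $\tau(K)<1$.

### 2.2. The effect of changing the weights

The first lemma traces any discrepancy between two regressions of the same data to a single violating pair.

**Lemma 2.1.** *Suppose that $a=(L_wy)_t$ exceeds $b=(L_vy)_t$. Then there are indices $j\prec k$ such that $y_k<b<a<y_j$ and*

$$\frac{y_j-b}{y_j-a}\cdot\frac{a-y_k}{b-y_k}\le\frac{w_jv_k}{w_kv_j}.\tag{2.6}$$

*Proof.* Put $z=L_wy$ and $z'=L_vy$. By the Kuhn–Tucker conditions, $z$ is characterized among isotonic vectors by the existence of numbers $\lambda_{jk}\ge0$, for $j\prec k$, which vanish unless $z_j=z_k$ and satisfy

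$$w_j(y_j-z_j)=\sum_{k\succ j}\lambda_{jk}-\sum_{i\prec j}\lambda_{ij}\qquad(j\in P).\tag{2.7}$$

Let $\lambda'$ be corresponding multipliers for $z'$ and $v$.

Choose $\lambda$ with the smallest possible sum. If $\lambda_{ij}$ and $\lambda_{jk}$ were both positive, we could subtract a small amount from each and add that amount to $\lambda_{ik}$. This would preserve the conditions and reduce the sum. Hence at most one of the two sums in (2.7) is positive, and

$$\lambda_{jk}>0\quad\Longrightarrow\quad y_j>z_j=z_k>y_k .$$

Let $D=\{j:z_j\ge a,\ z'_j\le b\}$, which contains $t$. If $\lambda'_{jk}>0$ and $j\in D$, then $z'_k=z'_j$ and $z_k\ge z_j$, so $k\in D$. Summing the analogue of (2.7) for $z'$ over $D$ therefore gives

$$\sum_{j\in D}v_j(y_j-b)\le\sum_{j\in D}v_j(y_j-z'_j)\le0.\tag{2.8}$$

Similarly, if $\lambda_{jk}>0$ and $k\in D$, then $z_j=z_k$ and $z'_j\le z'_k$, so $j\in D$. Let $F=\{(j,k)\in D\times D:\ j\prec k,\ \lambda_{jk}>0\}$. For $k\in D$ with $y_k<z_k$, and for $j\in D$ with $y_j>z_j$, equation (2.7) yields respectively

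$$w_k=\sum_{j:(j,k)\in F}\frac{\lambda_{jk}}{z_k-y_k},\qquad w_j\ge\sum_{k:(j,k)\in F}\frac{\lambda_{jk}}{y_j-z_j}.$$

Every $j\in D$ with $y_j\ge z_j$ has $y_j>b$. So (2.8) forces $y_k<z_k$ for some $k\in D$, and $F$ is not empty. With $r_j=v_j/w_j$ we obtain

$$0\ge\sum_{j\in D}r_jw_j(y_j-b)\ge\sum_{(j,k)\in F}\lambda_{jk}\Big\{r_j\frac{y_j-b}{y_j-z_j}-r_k\frac{b-y_k}{z_k-y_k}\Big\}.$$

For some $(j,k)\in F$ the expression in braces is nonpositive. Its first term is positive, so $y_k<b$. Since $z_j=z_k\ge a$, replacing $z_j$ and $z_k$ by $a$ cannot increase the first fraction or decrease the second. Rearranging gives (2.6). □

**Lemma 2.2.** *Let $H$ be an operator of either kind, and let $K=\kappa(w,v)$.*

*(a) For every $y$, $\ H_wy-H_vy\le\tau(K)V(y)$.*

*(b) If $K>1$, then $(H_wy)_t>(H_vy)_t$ for some $y$ and $t$.*

*Proof.* (a) First let $H=L$, and suppose that $a=(L_wy)_t>b=(L_vy)_t$. Take $j,k$ from Lemma 2.1. Put $\varepsilon=a-b$, $x=y_j-a$, $x'=b-y_k$ and $\Delta=y_j-y_k=x+x'+\varepsilon$. Since $xx'\le(x+x')^2/4$,

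$$K\ge\Big(1+\frac{\varepsilon}{x}\Big)\Big(1+\frac{\varepsilon}{x'}\Big)\ge\Big(1+\frac{2\varepsilon}{x+x'}\Big)^2=\Big(\frac{\Delta+\varepsilon}{\Delta-\varepsilon}\Big)^2 .$$

Thus $\varepsilon\le\tau(K)\Delta$, and $\Delta\le V(y)$ because $j\prec k$.

Now let $H$ be a Hwang–Peddada operator, and suppose that $a=S_t(y;w)>b=S_t(y;v)$. Apply Lemma 2.1 to $\Gamma_t$, ordered by position in the list. This gives $(j,k)\in E$ for which both factors on the left of (2.6) exceed $1$, so each is at most $K$. Consequently

$$a-b\le(1-1/K)\min\{y_j-b,\ a-y_k\}.$$

The indices $j$ and $k$ need not be linked to each other, but both are linked to $t$. If $k\succeq t$, then $y_k\ge y_t^-$, and (2.3) gives $a-y_k\le y_t^+-y_t^-\le V(y)$. Otherwise $k$ precedes $t$ in the list, so $j\prec t$, and in the same way $y_j-b\le V(y)$. Hence

$$S_t(y;w)\le S_t(y;v)+\tau(K)V(y)\quad\text{for every }t.$$

The expression (2.4) is monotone in $S_t$ and the earlier estimates, and it commutes with adding a common constant to them. Induction along the sequence of estimation completes the proof of (a).

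(b) Put $r_j=v_j/w_j$, and choose $(j,k)\in E$ with $r_j<r_k$. Let $y^w$ equal $1/w_j$ at $j$, $-1/w_k$ at $k$, and $0$ elsewhere. Define $y^v$ likewise. Under any order in which $j$ lies below $k$, the $w$-weighted regression of $y^w$ is zero, as (2.7) shows with $\lambda_{jk}=1$.

If $H=L$, summing (2.7) shows that $L_v$ preserves $v$-weighted sums. The $v$-weighted sum of $y^w$ is $r_j-r_k<0$. So $L_vy^w$ has a negative component, whereas $L_wy^w=0$.

If $H$ is a Hwang–Peddada operator, we may take $j,k$ to be adjacent in some $\Gamma_t$. There are two cases.

- If $j$ equals or follows $t$, take $y=y^w$. Then $S_t(y;w)=0$. Every block that contains $t$ and ends at $k$ has $v$-weighted sum $r_j-r_k$, so $S_t(y;v)<0$.
- Otherwise $k$ equals or precedes $t$, and we take $y=y^v$. Then $S_t(y;v)=0$. Every block that contains $t$ and starts at $j$ has $w$-weighted sum $1/r_j-1/r_k$, so $S_t(y;w)>0$.

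In both cases $S_t(y;w)>S_t(y;v)$. It remains to make the bounds $\ell_t$ and $u_t$ inactive. Define

$$\phi_s=\mathbf 1\{s\succeq\gamma\text{ for some }\gamma\in\Gamma_t\}-\mathbf 1\{s\preceq\gamma\text{ for some }\gamma\in\Gamma_t\}.$$

This vector is isotonic and vanishes on $\Gamma_t$. An index $s\prec t$ estimated before $t$ precedes all of $\Gamma_t$ in $\Lambda_t$, so $\phi_s=-1$. Likewise $\phi_s=1$ for an index $s\succ t$ estimated before $t$.

Put $c=\|y\|$ and $y'=y+2c\phi$. By (A1)–(A3), both $H_wy'$ and $H_vy'$ are within $c$ of $2c\phi$. For either weight vector we therefore have $\ell_t\le-c$ and $u_t\ge c$, while $S_t$ is the same for $y'$ as for $y$ and lies in $[-c,c]$. Thus

$$(H_wy')_t=S_t(y;w)>S_t(y;v)=(H_vy')_t.\qquad\square$$

### 2.3. Convergence for matrix valued parameters

Give the row indices $\{1,\dots,I\}$ the order imposed within each column, and the column indices $\{1,\dots,J\}$ the order imposed within each row. Then $\Theta$ consists of the matrices that are isotonic for the product order. The violation and the envelopes of a matrix refer to this order.

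The operator $\mathfrak R$ applies one fixed operator $H$ to every row, with the corresponding row of $W_R$ as weights. The operator $\mathfrak C$ acts on columns in the same way, using $W_C$. Each may be of either kind. Let $E_R$ and $E_C$ be their sets of compared pairs. For an unrestricted estimate $X$, the estimator of [10] is $(\tilde\theta_1+\tilde\theta_2)/2$, where

$$\tilde\theta_1=\lim_{q\to\infty}(\mathfrak R\circ\mathfrak C)^q(X),\qquad\tilde\theta_2=\lim_{q\to\infty}(\mathfrak C\circ\mathfrak R)^q(X).$$

Write $\chi_W(i,i';j,j')=W_{ij}W_{i'j'}/(W_{ij'}W_{i'j})$ for the cross-ratios of $W$, and set

$$\begin{aligned}K_R&=\max\big(\{1\}\cup\{\chi_{W_R}(i,i';j,j'):\ i\prec i',\ (j,j')\in E_R\}\big),\\ K_C&=\max\big(\{1\}\cup\{\chi_{W_C}(i,i';j,j'):\ (i,i')\in E_C,\ j\prec j'\}\big).\end{aligned}$$

Let $\tau_R=\tau(K_R)$ and $\tau_C=\tau(K_C)$, each computed from the appropriate line of (2.5). The smallest case shows how these quantities arise.

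**Example 2.1** (Two rows and two columns). Let both orders be simple, and put

$$\alpha_i=\frac{(W_R)_{i1}}{(W_R)_{i1}+(W_R)_{i2}},\qquad\beta_j=\frac{(W_C)_{1j}}{(W_C)_{1j}+(W_C)_{2j}}.$$

Suppose that $Y$ has constant columns, the first exceeding the second by $\delta>0$. Then $\mathfrak R(Y)$ has constant rows, and the first minus the second is $(\alpha_1-\alpha_2)\delta$. This is positive exactly when $\chi_{W_R}(1,2;1,2)>1$. In that case $\mathfrak C$ produces constant columns with difference $(\beta_1-\beta_2)(\alpha_1-\alpha_2)\delta$, which is positive exactly when $\chi_{W_C}(1,2;1,2)>1$. If both cross-ratios exceed $1$, the pattern repeats forever and no iterate belongs to $\Theta$.

We now state the main result.

**Theorem 2.1.** *Suppose that all rows share one order restriction and all columns share one order restriction. Let $W_R$ and $W_C$ be any positive matrices, and put $X^{(q)}=(\mathfrak R\circ\mathfrak C)^q(X)$.*

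*(a) For every $X$, the iterates converge to a matrix $\tilde\theta_1\in\Theta$. For all $q\ge1$, with $0^0=1$,*

$$\tfrac12V(X^{(q)})\le\|X^{(q)}-\tilde\theta_1\|\le V(X^{(q)})\le\tau_R(\tau_R\tau_C)^{q-1}V(X).\tag{2.9}$$

*(b) We have $(\mathfrak R\circ\mathfrak C)(X)\in\Theta$ for every $X$ if and only if $K_R=1$.*

*The same statements hold for $\mathfrak C\circ\mathfrak R$ and $\tilde\theta_2$, with the subscripts $R$ and $C$ interchanged.*

*Proof.* By symmetry it is enough to treat $\mathfrak R\circ\mathfrak C$. Let $T$ be any composition of row and column operators. It is monotone and fixes $\Theta$, which contains $X^-$ and $X^+$. Hence

$$X^-\le T(X)\le X^+ .$$

For cells $s\preceq t$ this gives $T(X)_s-T(X)_t\le X^+_s-X^-_t\le X_t^+-X_t^-$. By (2.1), therefore,

$$V(T(X))\le V(X),\qquad\|T(X)-X\|\le V(X).\tag{2.10}$$

Suppose that $Y$ has isotonic columns, and let $Z=\mathfrak R(Y)$. Take $i\preceq i'$ and $j\preceq j'$. Let $y,y'$ be rows $i,i'$ of $Y$, and let $w,v$ be the same rows of $W_R$. Then $y\le y'$ and $\kappa(w,v)\le K_R$. By (A1), (A2) and Lemma 2.2(a),

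$$Z_{ij}-Z_{i'j'}\le(H_wy)_j-(H_vy')_j\le(H_wy)_j-(H_vy)_j\le\tau_RV(y)\le\tau_RV(Y).$$

Thus $V(\mathfrak R(Y))\le\tau_RV(Y)$. In the same way, $V(\mathfrak C(Z))\le\tau_CV(Z)$ whenever $Z$ has isotonic rows.

The first column step does not increase $V$, by (2.10), and one of these two inequalities applies to every later step. This proves the last inequality in (2.9), so $V(X^{(q)})\to0$.

For $q'\ge q$, (2.10) gives $\|X^{(q')}-X^{(q)}\|\le V(X^{(q)})$. The sequence is therefore Cauchy, and its limit satisfies the middle inequality. Since $V$ is continuous, $V(\tilde\theta_1)=0$, that is, $\tilde\theta_1\in\Theta$. The first inequality holds because a matrix within distance $\varepsilon$ of $\Theta$ has violation at most $2\varepsilon$.

For (b), if $K_R=1$ then $\tau_R=0$, and (2.9) gives $V(X^{(1)})=0$. If $K_R>1$, there are $i\prec i'$ whose rows $w,v$ in $W_R$ satisfy $\kappa(w,v)>1$. Take $y$ and $t$ from Lemma 2.2(b), and let every row of $X$ equal $y$. The columns of $X$ are constant, so $\mathfrak C(X)=X$. But $\mathfrak R(X)_{it}>\mathfrak R(X)_{i't}$, so $X^{(1)}\notin\Theta$. □

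**Remark 2.2.** All cross-ratios of a positive rank-one matrix equal $1$, so Theorem 2.1 of [10] is a special case. Part (b) places no condition on $W_C$. For simple, umbrella and tree orders, the set of $W_R$ with $K_R=1$ has nonempty interior, whereas the rank-one matrices have dimension $I+J-1$. To see this, number the indices so that $i\prec i'$ implies $i<i'$ and $(j,j')\in E_R$ implies $j<j'$. All the relevant cross-ratios of $(W_R)_{ij}=e^{-ij}$ are then strictly less than $1$.

For least squares operators, the next theorem shows that the rate cannot be improved. It also shows that, with common weights, the algorithm stops in finitely many cycles for all data only if it stops in one.

**Theorem 2.2.** *Let $\mathfrak R$ and $\mathfrak C$ be least squares operators, and suppose that each of the two orders has at least one pair of distinct linked indices.*

*(a) For any prescribed $K_R,K_C\ge1$, there are weight matrices with these constants and a matrix $X\notin\Theta$ such that the last inequality in (2.9) is an equality for every $q$.*

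*(b) If $W_R=W_C$, then either one cycle ends in $\Theta$ for every $X$, or there is a nonempty open set of matrices $X$ for which no iterate belongs to $\Theta$.*

*Proof.* We embed Example 2.1 in the general problem. Call $i\prec i'$ a *covering pair* if no index lies strictly between them. Such a pair is adjacent in some linear extension of the order: place first the indices below $i'$ other than $i$, then $i$, then $i'$, and then the rest. Ranking the indices in this extension, with $i$ and $i'$ tied, gives a vector $f$ with $f_i=f_{i'}$ and $f_{s'}\ge f_s+1$ for every other pair $s\prec s'$.

For $x\in[0,1]^I$, form $x^*$ by replacing $x_i,x_{i'}$ with their weighted mean if $x_i>x_{i'}$, and put $x^*=x$ otherwise. Then $f+x^*$ is the least squares fit to $f+x$ under the single constraint between $i$ and $i'$. It also satisfies all the other constraints, so $L_w(f+x)=f+x^*$.

Construct $g$ in the same way for a covering pair $j\prec j'$ of column indices, and put $G_{st}=f_s+g_t$. By (A3), both $\mathfrak R$ and $\mathfrak C$ preserve the set $\{G+U:U\in[0,1]^{I\times J}\}$. They act on the block of $U$ indexed by $\{i,i'\}\times\{j,j'\}$ exactly as in the $2\times2$ problem.

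(a) Fix any two such covering pairs. Given $K$, let $W_{st}=\sqrt K$ if the statements $s=i$ and $t=j$ are both true or both false, and let $W_{st}=1$ otherwise. Every cross-ratio of $W$ is at most $K$, and that of the block equals $K$. Define $W_R$ and $W_C$ in this way from $K_R$ and $K_C$. In the notation of Example 2.1, $\alpha_1-\alpha_2=\tau_R$ and $\beta_1-\beta_2=\tau_C$.

Let $U$ have ones in column $j$ and zeros elsewhere, and put $X=G+U$. Then $V(X)=1$, and by Example 2.1 the block of $X^{(q)}$ has violation $\tau_R(\tau_R\tau_C)^{q-1}$. Together with (2.9), this proves equality.

(b) Write $W=W_R=W_C$. If one cycle does not always suffice, Theorem 2.1(b) gives $\chi_W(i,i';j,j')>1$ for some $i\prec i'$ and $j\prec j'$. Cross-ratios are multiplicative along chains in each pair of arguments, so we may assume that both pairs are covering pairs.

Consider the matrices $U\in(0,1)^{I\times J}$ whose block has strictly decreasing columns, the first column having a larger weighted mean than the second. This set is open. It is nonempty, since the block with rows $(3/4,1/2)$ and $(1/2,1/4)$ qualifies. For $X=G+U$, the first column step makes the columns of the block constant, with the first larger than the second. By Example 2.1, no iterate belongs to $\Theta$. □

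**Remark 2.3.** For Hwang–Peddada operators, the constant $1-1/K$ cannot be lowered in the case $q=1$ of (2.9). Take two simply ordered rows, each subject to the tree order $\eta_1\le\eta_2$, $\eta_1\le\eta_3$, with the root estimated first from the list $(1,2,3)$. Let both rows of $X$ equal $(1,1+1/\varepsilon,0)$, and let $W_R$ have rows $(\varepsilon,\varepsilon,1)$ and $(\varepsilon,\varepsilon,K)$. Then $V(X)=1$ and $K_R=K$. The estimates of the two roots are $1$ and $(1+2\varepsilon)/(K+2\varepsilon)$, and their difference tends to $1-1/K$ as $\varepsilon\downarrow0$.

**Remark 2.4.** The assumption of shared restrictions, retained from [10], cannot be dropped even for unit weights. In a $3\times3$ matrix, restrict only the first row, by the tree order of Remark 2.3, and the third column, by the umbrella order $\theta_{13}\le\theta_{23}\ge\theta_{33}$. Use Hwang–Peddada steps, with the peak estimated first from the list $(1,3,2)$. Let $X$ have first row $(1,2,1)$ and third column $(1,0,-1)'$. The column step changes only $X_{13}$, from $1$ to $0$, and the row step changes it back. Hence $\tilde\theta_1=X\notin\Theta$.

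**Remark 2.5.** By (2.9), the computable quantity $V(X^{(q)})$ determines the distance to the limit within a factor of two, so it can serve as a stopping criterion. If exact feasibility is required, the average of the two envelopes of $X^{(q)}$ belongs to $\Theta$ and is within $V(X^{(q)})/2$ of $\tilde\theta_1$.

## 3. Arrays with more than two factors

Let $P=P_1\times\cdots\times P_d$ carry the product of $d$ partial orders, and let $\Theta$ be the set of isotonic arrays on $P$. An *$m$-line* is a set of cells obtained by varying the $m$th coordinate and fixing the others. Let $T_m$ apply one fixed operator, of either kind, to every $m$-line, with weights taken from a positive array $W_m$. One cycle is $T=T_d\circ\cdots\circ T_1$.

For cells $s\preceq t$ that agree in coordinates $m,\dots,d$, let $w$ and $v$ be the restrictions of $W_m$ to the $m$-lines through $s$ and $t$. Let $K_m$ be the largest value of $\kappa(w,v)$ over all such cells, and put $\tau_m=\tau(K_m)$. Note that $K_1=1$.

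**Theorem 3.1.** *Let $\rho=1-\prod_{m=2}^d(1-\tau_m)$, so that $0\le\rho<1$.*

*(a) For every array $X$, the iterates $T^q(X)$ converge to some $\tilde\theta\in\Theta$, and*

$$\|T^q(X)-\tilde\theta\|\le V(T^q(X))\le\rho^qV(X)\qquad(q\ge1).$$

*(b) We have $T(X)\in\Theta$ for every $X$ if and only if $K_2=\cdots=K_d=1$.*

*Proof.* (a) We proceed one coordinate at a time, as in the standard coupling argument for a systematic-scan Gibbs sampler. Put $X_0=X$, $X_m=T_m(X_{m-1})$ and $M=V(X)$. The proof of (2.10) applies unchanged, so $V(X_m)\le M$. Define

$$\delta_m=\max\{(X_m)_s-(X_m)_t:\ s\preceq t,\ s_l=t_l\text{ for all }l>m\}.$$

Then $\delta_0=0$, $\delta_d=V(T(X))$ and $0\le\delta_m\le M$. We claim that

$$\delta_m\le\delta_{m-1}+\tau_m(M-\delta_{m-1}).\tag{3.1}$$

Fix $s,t$ as in the definition of $\delta_m$. Let $y,y'$ be the restrictions of $X_{m-1}$ to the $m$-lines through $s,t$, and let $w,v$ be the corresponding weights, so that $\kappa(w,v)\le K_m$. Write $\delta=\delta_{m-1}$. We have $y\le y'+\delta$ by the definition of $\delta$, and $y^+\le y'+M$ because $V(X_{m-1})\le M$. The vector

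$$z_j=\max\{y_j,\ y_j^+-(M-\delta)\}$$

therefore satisfies $y\le z\le y'+\delta$. For $j\preceq k$ we also have $z_j\le y_j^+\le y_k^+\le z_k+M-\delta$, so $V(z)\le M-\delta$. By (A2), (A3) and Lemma 2.2(a),

$$H_wy\le H_wz\le H_vz+\tau_m(M-\delta)\le H_vy'+\delta+\tau_m(M-\delta).$$

Since $H_vy'$ is isotonic and $s_m\preceq t_m$, this proves (3.1).

Rewrite (3.1) as $M-\delta_m\ge(1-\tau_m)(M-\delta_{m-1})$ and apply it for $m=1,\dots,d$. The result is $V(T(X))\le\rho V(X)$. Convergence and the error bound now follow from (2.10), as in Theorem 2.1.

(b) Sufficiency follows from (a). For necessity, suppose that $K_m>1$, and choose cells $s\preceq t$ and weights $w,v$ at which it is attained. By Lemma 2.2(b), there are $y$ and $j\in P_m$ with $(H_wy)_j>(H_vy)_j$. We may take $s_m=t_m=j$.

Put $c=\|y\|$, and let $h_l$ give the ranks in a linear extension of $P_l$. For a cell $p$ define

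$$G_p=2c\sum_{l>m}h_l(p_l),\qquad X_p=y_{p_m}+G_p .$$

For $l<m$, the array $X$ is constant on every $l$-line, so $T_1,\dots,T_{m-1}$ leave it unchanged. By (A1)–(A3), $T_m(X)$ is within $c$ of $G$. It is therefore isotonic on every $l$-line with $l>m$, and the remaining operators leave it unchanged. Since $G_s=G_t$,

$$T(X)_s-T(X)_t=(H_wy)_j-(H_vy)_j>0.\qquad\square$$

## 4. Illustration

Consider a study with $I\ge2$ ordered treatments and $J\ge2$ doses, planned with ten animals per cell. Impose simple orders in both directions, and use the realized cell sizes $n_{ij}$ as weights in both steps. Then $K_R=K_C=K$, and the contraction factor per cycle is $\tau(K)^2$. If all sizes lie between $n_{\min}$ and $n_{\max}$, then $K\le(n_{\max}/n_{\min})^2$, so

$$\tau(K)\le\frac{n_{\max}-n_{\min}}{n_{\max}+n_{\min}}.$$

Table 1 lists several patterns of attrition. Its entries hold for all $I$ and $J$.

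TABLE 1
*Convergence under several patterns of attrition*

| Realized cell sizes | $K$ | $\tau(K)^2$ | Conclusion |
|---|---|---|---|
| All equal to 10 | $1$ | $0$ | One cycle suffices |
| $n_{IJ}=8$, all others 10 | $1$ | $0$ | One cycle suffices |
| $n_{1J}=8$, all others 10 | $5/4$ | $(9-4\sqrt5)^2\approx0.0031$ | Converges, but never stops on an open set of data |
| All between 8 and 10 | $\le25/16$ | $\le1/81$ | Error at most $9^{-5}V(X)$ after three cycles |
| All between 5 and 10 | $\le4$ | $\le1/9$ | Error at most $3^{-9}V(X)$ after five cycles |

The second and third designs both have rank two and lose the same number of animals. Only the position of the loss determines whether the algorithm always stops.

One cycle also suffices for some deliberately unbalanced designs. Suppose that $n_{ij}=\psi(i+j)$ with $\psi$ positive and log-concave, as when subjects are concentrated at intermediate combinations of two drugs. For $i<i'$ and $j<j'$, the numbers $i+j'$ and $i'+j$ lie between $i+j$ and $i'+j'$ and have the same sum. Hence $n_{ij}n_{i'j'}\le n_{ij'}n_{i'j}$, and $K=1$. An example of full rank is

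$$\begin{pmatrix}4&8&10\\8&10&8\\10&8&4\end{pmatrix}.$$

## 5. Discussion

Theorem 2.1 shows that the estimator of Teoh et al. [10] is well defined and satisfies the order restrictions for all positive weights. It replaces their rank-one condition by a necessary and sufficient one, and it bounds the number of cycles needed for a given accuracy when that condition fails. The limit need not be the restricted least squares estimator. Nevertheless, (A1)–(A3) show that no step increases the distance to any $\theta\in\Theta$. The largest error of the final estimator therefore never exceeds that of the unrestricted estimator.

For matrices with least squares steps, the rate is the best possible in terms of $K_R$ and $K_C$. For general Hwang–Peddada steps we have proved sharpness only for the first cycle, and we do not claim that the factor $\rho$ in Theorem 3.1 is optimal. The one-cycle criterion is exact in all these settings.
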